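# Rationalizability in Language-based Games by Taking Turns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bjorndahl, Halpern, and Pass showed that rationalizable strategies exist in every finitely specified game over the language of strategies and beliefs. We give an elementary proof of this theorem, for finitely many players with arbitrary nonempty strategy sets. The players take turns choosing best replies, each believing that the world is as it was at his own last turn. This process has finite memory, so it has a cycle, and the cycle is itself a finite model of common belief in rationality. No limit or compactness argument is needed.

## Categories and Subject Descriptors

F.4.1 (modal logic); J.4 (economics)

## 1. INTRODUCTION

In a finite classical game, it is easy to find strategies that are *rationalizable* in the sense of Bernheim [1] and Pearce [7]. One follows best replies until they repeat. Each choice on the resulting cycle is justified by earlier ones, and the supply of justifications never runs out.

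Matters are less clear when utility depends on beliefs, as it does in psychological games [5] and in the *language-based games* of Bjorndahl, Halpern, and Pass [2]. Closing a chain of justifications into a cycle changes the players' higher-order beliefs, and so may change their preferences. Indeed, [2] exhibits a game with no rationalizable strategy. The main theorem of that paper says that this cannot happen in a *finitely specified* game, one in which utility is determined by finitely many statements about strategies and beliefs. Our purpose is to show that a cycle argument proves this theorem too. A game from [2] conveys the idea.

*Example 1. Altruists taking turns.* Alice and Bob play a prisoner's dilemma with nonnegative payoffs, except that a player who defects when the opponent is sure of that defection receives $-1$.

Imagine that they have always been taking turns writing strategies in a notebook. Each plays the strategy that he or she wrote last, and believes that nothing has been written since. When Alice picks up the pen, she therefore believes that Bob expects her previous entry. If that entry was $\mathsf d$ (defect), her best reply is $\mathsf c$ (cooperate). If it was $\mathsf c$, the usual payoffs apply and her best reply is $\mathsf d$. Bob reasons likewise, so every entry in the notebook

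$$\cdots\ \mathsf d_A\,\mathsf d_B\,\mathsf c_A\,\mathsf c_B\ \ \mathsf d_A\,\mathsf d_B\,\mathsf c_A\,\mathsf c_B$$

is a best reply to the entries before it. Beliefs of all orders refer only to initial parts of this notebook, so rationality is commonly believed. □

The general proof adds one observation. A fixed formula can see only boundedly many entries, so in a finitely specified game best replies can be chosen by a rule with finite memory. Any such rule admits a periodic notebook.

The original proof is outlined in [2] and given in the full version [3]. It builds a model for each finite level of mutual belief in rationality, passes to a limit under a compactness condition on the language, and verifies that condition for finitely specified games. For psychological games, Jagau and Perea [6] prove a related existence theorem by taking a limit of probability-one belief hierarchies generated by best replies.¹ Our proof dispenses with the approximating models, the limit, and the intermediate condition. It consists of two short inductions on formulas and the fact that a map from a nonempty finite set to itself has a cycle. It also yields a finite model.

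Several of its ingredients are borrowed. Alternating best replies go back to Cournot [4], and rationalization by point beliefs appears in [1]. Perea [8] proves existence in classical games from a best-reply cycle. A player who takes himself to be one step ahead of everyone else is familiar from level-$k$ models [9]. A four-state model with point beliefs for the game of Example 1 is constructed by hand in [2, Proposition 3]. What we add is a structure that makes the cycle argument work for all finitely specified games.

Section 2 recalls the framework and defines this structure, and Section 3 illustrates the role of memory. Section 4 proves the theorem. It closes with a separate short argument showing that, when strategy sets are finite, the same structure also gives existence under a compactness condition.

---
¹ Our descriptions of the arguments in [3], [6], and [8], and the wording of condition (CR) in Section 4.3, are from memory. No proof below relies on those works.

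## 2. FOUNDATIONS

### 2.1 Games, structures, and situations

We use the definitions of [2]. A **game form** $\Gamma$ has players $N=\{1,\dots,n\}$ and a nonempty, possibly infinite, strategy set $\Sigma_i$ for each $i$. By labeling strategies with their owners, we may take these sets to be disjoint. The language $\mathcal L_B(\Phi_\Gamma)$ is generated from the atoms $play_i(a)$, for $a\in\Sigma_i$, by $\neg$, $\wedge$, and the belief operators $B_1,\dots,B_n$. The **depth** of a formula is the greatest number of nested belief operators in it.

A **$\Gamma$-structure** consists of a nonempty topological space $\Omega$ together with, for each player $i$ and state $\omega$, a strategy $s_i(\omega)\in\Sigma_i$ and a probability measure $Pr_i(\omega)$ on $\Omega$. Writing $Pr_i[\omega]$ for the support of this measure,² we require that

$$\omega'\in Pr_i[\omega]\quad\Longrightarrow\quad Pr_i(\omega')=Pr_i(\omega)\ \text{ and }\ s_i(\omega')=s_i(\omega).\tag{1}$$

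The atom $play_i(a)$ holds at $\omega$ when $s_i(\omega)=a$. The connectives have their usual meaning, and $B_i\varphi$ holds at $\omega$ when $\varphi$ holds throughout $Pr_i[\omega]$.

Let $S(\omega)$ be the set of formulas true at $\omega$. The sets that arise in this way, from any structure, are the maximal satisfiable sets, or **situations**. An **$\mathcal L_B(\Phi_\Gamma)$-game** gives each player a real-valued utility function $u_i$ on situations. It is **finitely specified** if for each $i$ there is a finite set $F_i$ of formulas such that each situation $S$ contains exactly one member of $F_i$, and that member determines $u_i(S)$.

---
² As usual, measures are understood to be concentrated on their supports. Outside Section 4.3, we use only that supports are nonempty.

### 2.2 Histories

A **history** is a sequence $h=\cdots a_{-2}a_{-1}a_0$ of strategies, called *moves*, whose owners follow the cyclic order $\dots,1,2,\dots,n,1,2,\dots$. It has no first move, and its last move may belong to any player. A **prefix** of $h$ is a history obtained by deleting finitely many final moves, possibly none. If player $i$ is next in turn after $h$ and $b\in\Sigma_i$, then $hb$ is the history obtained by appending $b$.

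Let $h|_i$ be the prefix of $h$ that ends with the last move of player $i$. It is obtained by deleting fewer than $n$ moves. Give the set $H$ of all histories the discrete topology, and put

$$s_i(h)=\text{the last move of }h|_i,\qquad Pr_i(h)=\text{the point mass at }h|_i .$$

Since $(h|_i)|_i=h|_i$, condition (1) holds, so $H$ is a $\Gamma$-structure. In this structure,

$$h\models B_i\varphi\quad\Longleftrightarrow\quad h|_i\models\varphi.\tag{2}$$

PROPOSITION 1. *Histories with the same last $n(d+1)$ moves agree on all formulas of depth at most $d$.*

PROOF. We use induction on the formula, for all $d$ at once. Atoms are decided by the last $n$ moves, and the Boolean cases are immediate. Suppose that $B_i\psi$ has depth at most $d$, and that $h$ and $h'$ share their last $n(d+1)$ moves. Then $h|_i$ and $h'|_i$ share their last $nd$ moves, so they agree on $\psi$, which has depth at most $d-1$. Now apply (2). □

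PROPOSITION 2. *Let $i$ be next in turn after $h$, and let $a,b\in\Sigma_i$. Suppose that every occurrence of $play_i(a)$ or $play_i(b)$ in $\varphi$ lies in the scope of some $B_j$ with $j\ne i$. Then $ha$ and $hb$ agree on $\varphi$.*

PROOF. We use induction on $\varphi$. An atom $play_i(c)$ with $c\notin\{a,b\}$ is false at both histories. For $j\ne i$ we have $(ha)|_j=h|_j=(hb)|_j$, so the two histories agree on every atom $play_j(c)$ and every formula $B_j\psi$. The Boolean cases are immediate. Finally, if $\varphi=B_i\psi$, then $\psi$ inherits the hypothesis on occurrences. By (2), $\varphi$ is equivalent to $\psi$ at both $ha$ and $hb$, since each ends with a move of $i$. □

If $i$ is next in turn after $h$, a **best reply** to $h$ is a strategy $b$ that maximizes $u_i(S(hb))$ over $\Sigma_i$. A history is **optimal** if each of its moves is a best reply to the history preceding that move. We will see in Section 4 that optimal histories satisfy common belief in rationality.

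## 3. EXAMPLES

The following examples are not needed for the proof. They show how the choice of formulas governs the amount of memory that a best reply requires.

*Example 2. A fairly surprising proposal.* Bob can propose ($p$) or keep quiet ($q$), while Alice has only one strategy. Write $P_i$ for $\neg B_i\neg$, and fix $K\ge0$. Say that Alice is *suspicious* if $P_A(P_BP_A)^k\,play_B(p)$ holds for some $0\le k\le K$. Bob receives $1$ if he proposes to an unsuspicious Alice or keeps quiet before a suspicious one, and $0$ otherwise.

In $H$, the operators $P_i$ and $B_i$ coincide. At a history $hb$ ending with a move of Bob's, the $k$th formula therefore says that his $(k+1)$st most recent move in $h$ is $p$. So his best reply is $p$ exactly when his last $K+1$ moves were all $q$. He obtains an optimal history by proposing once in every $K+2$ turns. □

*Example 3. A proposal with unbounded memory.* Dropping the bound $K$ gives the deeply surprising proposal of [2], which is not finitely specified. Now Bob's best reply is $p$ exactly when he has never proposed before. No history is optimal. If he never proposes, then he should have. If he rightly proposes at some turn, then he should already have done so at his previous turn. This is the reasoning of Yablo's paradox [10]. □

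## 4. SOLUTION CONCEPTS

### 4.1 Rationality

We first recall how deviations are evaluated in [2]. A formula is **$i$-independent** if all of its atoms $play_i(\cdot)$ lie in the scope of belief operators of other players. For a situation $S$ and $b\in\Sigma_i$, let $S[b]$ be the situation that contains $play_i(b)$ and has the same $i$-independent formulas as $S$.³ Player $i$'s expected utility from $b$ at $\omega$ is

$$EU_i(b,\omega)=\int_\Omega u_i\big(S(\omega')[b]\big)\,dPr_i(\omega)(\omega').$$

We say that $RAT_i$ holds at $\omega$ if $s_i(\omega)$ maximizes $EU_i(\cdot,\omega)$ over $\Sigma_i$, and we write $RAT$ for $RAT_1\wedge\dots\wedge RAT_n$. Common belief in rationality, $CB(RAT)$, holds when $B_{i_1}\cdots B_{i_k}RAT$ holds for every nonempty finite sequence of players. A strategy $a\in\Sigma_i$ is **rationalizable** if $play_i(a)\wedge CB(RAT)$ holds at some state of some $\Gamma$-structure.

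PROPOSITION 3. *If $h|_i=ga$, then $RAT_i$ holds at $h$ if and only if $a$ is a best reply to $g$. Consequently, every optimal history satisfies $RAT$ and $CB(RAT)$.*

PROOF. Let $b\in\Sigma_i$. The history $gb$ satisfies $play_i(b)$, and by Proposition 2 it agrees with $ga$ on all $i$-independent formulas. Hence $S(ga)[b]=S(gb)$. As $Pr_i(h)$ is the point mass at $ga$, we get

$$EU_i(b,h)=u_i(S(gb)).$$

Since $s_i(h)=a$, the first claim follows.

In particular, $RAT$ holds at every prefix of an optimal history. These prefixes are closed under the maps $h\mapsto h|_i$, so by induction on $k$ they all satisfy every formula $B_{i_1}\cdots B_{i_k}RAT$. □

---
³ The definition of rationality presupposes that there is exactly one such situation [2, Proposition 1]. Our proof of Theorem 1 does not need to quote this fact. Wherever we use $S[b]$ we exhibit it, and uniqueness is seen as follows. Given $\varphi$, replace each occurrence of $play_i(c)$ outside the other players' belief operators by $\top$ if $c=b$ and by $\bot$ otherwise. By induction, using (1), the result is equivalent to $\varphi$ at every state where $i$ plays $b$. If $n\ge2$, the result is $i$-independent once $\top$ and $\bot$ are written using another player's atom. If $n=1$, it is built from constants and has the same truth value at all states. In either case, whether $\varphi\in S[b]$ is determined by $S$ and $b$.

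### 4.2 Rationalizability

It remains to find an optimal history. The first assertion below is Theorem 1 of [2].

THEOREM 1. *In a finitely specified $\mathcal L_B(\Phi_\Gamma)$-game, each player has a rationalizable strategy. Moreover, there is a finite $\Gamma$-structure in which all beliefs are point masses and $RAT$ holds at every state.*

PROOF. Let $F_1,\dots,F_n$ specify the utilities, let $d$ bound the depths of their members, and set $L=n(d+1)$.

Let $A_i\subseteq\Sigma_i$ consist of the strategies of $i$ that are mentioned in $F_i$, together with one unmentioned strategy if there is any. This set is finite and nonempty. Suppose that $i$ is next in turn after $h$. By Proposition 2, all unmentioned strategies $b$ give the same value $u_i(S(hb))$, so $A_i$ contains a best reply to $h$. By Proposition 1, the set of best replies to $h$ depends only on the last $L$ moves of $h$.

Let $W$ be the finite, nonempty set of words of length $L$ over $A_1\cup\dots\cup A_n$ whose owners follow the cyclic order. By the previous paragraph, for each $w\in W$ we can choose $\beta(w)\in A_1\cup\dots\cup A_n$ that is a best reply to every history ending in $w$. Define $T:W\to W$ by

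$$T(x_1x_2\cdots x_L)=x_2\cdots x_L\,\beta(x_1x_2\cdots x_L).$$

Since $W$ is finite, $T$ has a cycle. That is, there is a periodic sequence $(w_t)_{t\in\mathbb Z}$ with $w_{t+1}=T(w_t)$. Let $a_t$ be the last letter of $w_t$. Then for all $t$,

$$w_t=a_{t-L+1}\cdots a_t\qquad\text{and}\qquad a_{t+1}=\beta(w_t).$$

Thus $h^*=\cdots a_{-2}a_{-1}a_0$ is an optimal history. By Proposition 3 it satisfies $CB(RAT)$, so $s_i(h^*)$ is rationalizable for each $i$.

For the second assertion, note that $h^*$ is periodic and so has only finitely many distinct prefixes. They are closed under the maps $h\mapsto h|_i$. Restricting $H$ to them therefore gives a $\Gamma$-structure in which situations and expected utilities are unchanged, and $RAT$ holds throughout. □

### 4.3 Beyond finite specification

Bjorndahl, Halpern, and Pass [2; 3] derive their theorem from an existence result for games in which failures of rationality have finite explanations. Although we have bypassed that result, histories give a short proof of it as well. For a set $X\subseteq\mathcal L_B(\Phi_\Gamma)$, write $X\models\neg RAT$ if $RAT$ fails at every state, in every $\Gamma$-structure, that satisfies $X$. We take their condition in the following form.

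**(CR)** Each situation $S$ with $S\models\neg RAT$ has a finite subset $F$ with $F\models\neg RAT$.

THEOREM 2. *In an $\mathcal L_B(\Phi_\Gamma)$-game with finite strategy sets that satisfies (CR), each player has a rationalizable strategy.*

PROOF. In this proof, topological terms refer to the product topology on $H$, which is compact because the strategy sets are finite. We first show that $R=\{h\in H: h\models RAT\}$ is closed.

Let $h\notin R$, and let $\omega$ be a state of any structure that satisfies $S(h)$. For each $i$ and each $\varphi\in S(h|_i)$, we have $\omega\models B_i\varphi$ by (2). So every state in $Pr_i[\omega]$ has the situation $S(h|_i)$, which gives $EU_i(\cdot,\omega)=EU_i(\cdot,h)$. Also $s_i(\omega)=s_i(h)$, so $RAT$ fails at $\omega$. This shows that $S(h)\models\neg RAT$. Take a finite $F\subseteq S(h)$ as in (CR). By Proposition 1, all histories that share sufficiently many final moves with $h$ satisfy $F$, and hence lie outside $R$. Thus $R$ is closed.

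Let $R_k$ be the set of histories that lie in $R$ after the deletion of $m$ final moves, for every $0\le m\le k$. These sets decrease with $k$, and they are closed because deletion is continuous. They are nonempty: by Proposition 3, appending $k+n$ successive best replies to any history gives a member of $R_k$. So some history belongs to every $R_k$. All of its prefixes satisfy $RAT$, so by Proposition 3 it is optimal and satisfies $CB(RAT)$. □

Unlike Theorem 1, this result fails if infinite strategy sets are allowed. A lone player who receives $k$ for choosing $k\in\mathbb N$ is never rational, and yet (CR) holds with $F=\emptyset$.

## 5. REFERENCES

[1] B. D. Bernheim. Rationalizable strategic behavior. *Econometrica*, 52:1007–1028, 1984.

[2] A. Bjorndahl, J. Y. Halpern, and R. Pass. Language-based games. In *Proc. 14th Conference on Theoretical Aspects of Rationality and Knowledge (TARK)*, pages 39–48, 2013. arXiv:1310.6408.

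[3] A. Bjorndahl, J. Y. Halpern, and R. Pass. Language-based games. Full version, http://www.cs.cornell.edu/home/halpern/papers/lbg.pdf.

[4] A. A. Cournot. *Recherches sur les principes mathématiques de la théorie des richesses*. Hachette, 1838.

[5] J. Geanakoplos, D. Pearce, and E. Stacchetti. Psychological games and sequential rationality. *Games and Economic Behavior*, 1:60–79, 1989.

[6] S. Jagau and A. Perea. Common belief in rationality in psychological games. *Journal of Mathematical Economics*, 100, 2022.

[7] D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 52:1029–1050, 1984.

[8] A. Perea. *Epistemic Game Theory: Reasoning and Choice*. Cambridge University Press, 2012.

[9] D. O. Stahl and P. W. Wilson. On players' models of other players: Theory and experimental evidence. *Games and Economic Behavior*, 10:218–254, 1995.

[10] S. Yablo. Paradox without self-reference. *Analysis*, 53:251–252, 1993.
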